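# Procrastination with Pseudo-Ordinals: The Greatest Type and a Common Witness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ambainis, Freivalds and Smith [AFS99] proved that a mindchange counter over a constructive pseudo-ordinal always identifies some class that no ordinal counter identifies. We strengthen this theorem in two directions. First, every constructive pseudo-ordinal has a single system of notations in which one can identify all classes learnable by machines that converge on every recursive function. No system can do more, and this type properly contains everything obtainable from ordinals or from recursive linear orders. Second, one class separates all pseudo-ordinals, in all their systems of notations, from all ordinals simultaneously. Such a class can have a $\Pi^1_1$ index set, but it cannot have a $\Sigma^1_1$ index set.

## 1 Introduction

A machine learning in the limit [Gol67] may revise its conjecture any finite number of times. Freivalds and Smith [FS93] made it pay for each revision by decreasing a constructive ordinal, and Ambainis [Amb95] showed that the resulting power depends on the notations for that ordinal. Ambainis, Freivalds and Smith [AFS99] then admitted *constructive pseudo-ordinals*. These are linear orders that have infinite descending chains, equipped with notations in which no such chain can be computed. They proved that every such system $S$ identifies a class beyond the reach of all ordinals, and that no $S$ captures all of learning in the limit. Their separating class depends on $S$, and they did not determine how much pseudo-ordinals can identify.

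The closest other work is by Sharma, Stephan and Ventsov [SSV04]. They studied effectively given orders without recursive descending chains. Counters over such *partial* orders identify exactly the classes learnable by a machine that converges on every recursive function. We call this type $WC$. Counters over such *linear* orders are stronger than ordinals, but fall short of $WC$.

In [AFS99], the comparison of notations need not be effective, but predecessors and approximating sequences must be computable. We prove that in this model linearity costs nothing, whichever pseudo-ordinal is used: each one has a system of notations whose type is exactly $WC$. We also reverse the quantifiers in the separation theorem of [AFS99] by giving one class that works for every system, and we determine how complicated such a class has to be.

Several earlier ideas enter the proofs. From [AFS99] we take notations that guess bounds on computations, the division into large and small elements, and a machine for functions of finite support together with its diagonal argument. Our way of avoiding recursive descending chains is in the spirit of Rosenstein's theorem that a recursive partial order without such chains has a limit recursive linear extension without them [Ros84]; see also [CGHLM18]. Here, in addition, the linear order is prescribed and the approximating sequences have to be recursive. The lower bound on complexity uses recursive pseudo-well-orderings, as studied by Harrison [Har68].

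## 2 Preliminaries

### 2.1 Identification of recursive functions

Let $\varphi_0,\varphi_1,\dots$ be an acceptable numbering of the partial recursive functions. An *inductive inference machine* (IIM) is a total recursive map $M$ from finite sequences of natural numbers to $\mathbb N\cup\{?\}$. It outputs "?" only before its first conjecture. It makes a *mindchange* at the sequence $sa$ if $?\ne M(s)\ne M(sa)$. It *identifies* $f$ if its outputs on the initial segments of $f$ converge to a program for $f$. The type $EX$ consists of the classes of recursive functions all of whose members are identified by one IIM. We fix an effective list $M_0,M_1,\dots$ of partial recursive maps that includes all IIMs.

An IIM is *confident* if it makes finitely many mindchanges on every total function. It is *weakly confident* if it does so on every recursive function. The type $WC$ consists of the classes identified by weakly confident IIMs.

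The *index set* of a class $U$ is $\{j:\varphi_j\in U\}$. We write $\chi_F$ for the characteristic function of $F$. "Almost all" means all but finitely many.

### 2.2 Systems of notations

Let $A$ be a linearly ordered set with a maximum. An element is a *successor* if it has an immediate predecessor. It is a *limit* if it is neither a successor nor the minimum. We write $a+r$ for the $r$-th successor of $a$, when this exists. The following is the definition of [AFS99], with approximating sequences increasing as in [Kle38].

**Definition 1** *A system of notations $S$ for $A$ is a map $v_S$ from a set $D_S\subseteq\mathbb N$ onto $A$, together with algorithms that do the following for every $x\in D_S$.*

1. *Decide whether $v_S(x)$ is the minimum, a successor or a limit.*
2. *For a successor, find a notation for its predecessor.*
3. *For a limit, compute notations $x[0],x[1],\dots$ whose values strictly increase and have supremum $v_S(x)$.*

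Neither $D_S$ nor the comparison of values is required to be effective. If $x$ denotes a successor, we let $x[n]$ be the notation from item 2, for every $n$. Passing from $x$ to some $x[n]$ is a *step*.

A *recursive descending chain* is an infinite recursive sequence of notations with strictly decreasing values. We call $S$ *admissible* if $A$ is not well-ordered and $S$ has no recursive descending chain. A set with an admissible system is a *constructive pseudo-ordinal*.

An element is *large* if there is an infinite descending chain below it, and *small* otherwise. The small elements form a well-ordered initial segment, and none of them occurs in an infinite descending chain. There is no least large element. Consequently,

$$v_S(x)\text{ is large}\ \Longrightarrow\ v_S(x[n])\text{ is large for almost all }n. \tag{1}$$

### 2.3 Mindchange counters

An *$S$-counter* for an IIM is a recursive assignment of a notation to every finite sequence. The empty sequence receives a notation for the maximum. The value never increases when the sequence is extended, and it strictly decreases at every mindchange. The type $EX_S$ consists of the classes identified by IIMs with $S$-counters.

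A counter is *stepwise* if each of its changes consists of finitely many steps. All counters that we construct are stepwise, while our negative results apply to arbitrary counters.

Let $ORD$ be the union of the types $EX_S$ over all systems for well-ordered sets. An IIM with such a counter is confident. If an IIM with an $S$-counter makes infinitely many mindchanges on a recursive function, its counter yields a recursive descending chain. Hence

$$EX_S\subseteq WC\quad\text{for every admissible }S. \tag{2}$$

Let $LIN$ be the union of the types given by counters over recursive linear orders without recursive descending chains. The types $ORD$, $LIN$ and $WC$ correspond to the bounds of types 2, 3 and 4 in [SSV04], where it is proved that

$$ORD\subsetneq LIN\subsetneq WC\subsetneq EX. \tag{3}$$

We use (3) only to compare our theorems with earlier results.

## 3 Main results

We answer three questions. How much can be identified with a given pseudo-ordinal? Is there one class on which all pseudo-ordinals outperform the ordinals? How simple can such a class be? The first theorem shows that the upper bound (2) is always attained.

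**Theorem 1** *Every constructive pseudo-ordinal $A$ has an admissible system of notations $S$ such that*

$$EX_S=WC.$$

*Moreover, every weakly confident IIM has a stepwise $S$-counter.*

**Proof.** Fix an admissible system $S_0$ for $A$. We first obtain two facts about the order $A$. Then we define the new notations and their steps. Their values are fixed last.

Taking predecessors repeatedly must come to an end, because $S_0$ has no recursive descending chain. Thus $A$ is partitioned into convex *blocks* $\{\lambda,\lambda+1,\dots\}$, finite or infinite, in which $\lambda$ is not a successor. The block of a large element begins with a large limit element.

**Lemma 1** *The small elements of $A$ have order type at least $\omega^2$.*

**Proof.** We use a search like the one in [AFS99, Lemma 1]. If the lemma fails, the number $c$ of small limit elements is finite. Let $x$ be an $S_0$-notation for a large element. By (1), there is an infinite sequence of steps starting at $x$. It passes through infinitely many limit elements.

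We can therefore search effectively for a finite sequence $x[n_1],\ x[n_1][n_2],\dots$ that contains $c+1$ notations for limits. One of these limits is large, so $x[n_1]$ denotes a large element. Iterating the search gives a recursive descending chain, a contradiction. $\square$

We identify the first $\omega^2$ elements of $A$ with the ordinals $\omega m+r$.

**Lemma 2** *There are $\varepsilon\in\{0,1\}$, a set $G$ of large limit elements, and maps $y_0,y_1,\dots:G\to G$ such that:*

1. *Below every large element there is an element of $G$.*
2. *For $\lambda\in G$, the elements $y_n(\lambda)+\varepsilon n$ exist, strictly increase with $n$, and have supremum $\lambda$.*
3. *If $Y\subseteq G$ is well-ordered, then so is $\{y_n(\lambda):\lambda\in Y,\ n\in\mathbb N\}$.*

**Proof.** Call a large limit element $\lambda$ *bare* if, for some $a<\lambda$, the interval $(a,\lambda)$ meets only finite blocks. We may always take $a$ to be large.

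*Case 1. There is a bare element below every large element.* Let $G$ be the set of bare elements and let $\varepsilon=0$. Suppose that $a$ is a large witness for $\lambda\in G$. Since $\lambda$ has no predecessor, there is no last block meeting $(a,\lambda)$. The first elements of blocks are therefore cofinal in $(a,\lambda)$. Those lying in this interval are bare, with the same witness. As $A$ is countable, we can choose a strictly increasing cofinal sequence $y_n(\lambda)$ among them.

*Case 2. Some large element $a$ has no bare element below it.* Let $G$ be the set of large limit elements below $a$ and let $\varepsilon=1$. For $\lambda\in G$, consider the infinite blocks of large elements below $\lambda$. Their union is cofinal below $\lambda$, because $\lambda$ is not bare. If there is a last such block, let every $y_n(\lambda)$ be its first element. Otherwise choose a strictly increasing cofinal sequence of first elements of such blocks.

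In both cases properties 1 and 2 hold. Each sequence $(y_n(\lambda))_n$ is constant or strictly increasing. Property 2 is preserved if we delete finitely many initial terms and renumber.

If $\mu\in G$ and $\mu<\lambda$, then $y_n(\lambda)+\varepsilon n\ge\mu$ for almost all $n$. For these $n$ we have $y_n(\lambda)\ge\mu$, because $\mu$ is a limit. Fix an enumeration of $G$ without repetitions. By deleting initial terms, we arrange that $y_0(\lambda)\ge\mu$ whenever $\mu<\lambda$ and $\mu$ is enumerated before $\lambda$.

To prove property 3, suppose that the sequence $y_{n_j}(\lambda_j)$ is strictly decreasing, with all $\lambda_j\in Y$. Since $Y$ is well-ordered, we may pass to a subsequence on which $\lambda_j$ is constant or strictly increasing. It cannot be constant, since then the numbers $n_j$ would decrease forever. So some $\lambda_j>\lambda_0$ is enumerated after $\lambda_0$. Then $y_{n_j}(\lambda_j)\ge\lambda_0>y_{n_0}(\lambda_0)$, a contradiction. $\square$

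The maps $y_n$ need not be effective in any sense. The only information from Lemma 2 that our algorithms will use is the bit $\varepsilon$.

Next we adapt the guessing device of [AFS99, Theorem 1]. Put $t(0)=t(1)=0$. Let $t(j+2)$ be the running time of $\varphi_j(j)$ if this computation halts, and $0$ otherwise. For a finite string $\tau$ of natural numbers, put

$$d(\tau)=\min\{t(j): j<|\tau|\text{ and }\tau(j)<t(j)\},$$

where $\min\emptyset=\infty$. Call $\tau$ *live* if $d(\tau)=\infty$ and *dead* otherwise. Strings of length at most 2 are live, and prefixes of live strings are live. Writing $\tau n$ for $\tau$ followed by $n$, we have

$$d(\tau n)\le d(\tau n')\le d(\tau)\quad\text{for }n\le n'.$$

The relation $d(\tau)\le k$ is decidable, by running the relevant computations for $k$ steps. Call $n$ *early* for $\tau$ if $|\tau|+n<d(\tau)$. This is also decidable.

**Lemma 3** *The strings in a recursively enumerable set of live strings have bounded length. Furthermore, there is a partial recursive function $h$, with a positive value on each dead string, such that:*

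1. *If $\tau$ is dead and $n$ is early for $\tau$, then $h(\tau n)<h(\tau)$.*
2. *If $n<n'$, $n'$ is early for $\tau$, and $\tau n'$ is dead, then $h(\tau n)<h(\tau n')$.*

**Proof.** A live string of length greater than $j+2$ gives an upper bound on $t(j+2)$. An enumeration of live strings of unbounded length would therefore decide the halting problem.

To a dead string $\tau$ with last entry $l$, assign the triple

$$\bigl(d(\tau),\ \max(d(\tau)-|\tau|,0),\ \min(l,d(\tau))\bigr).$$

The triples $(d,u,w)$ of natural numbers with $u,w\le d$ have order type $\omega$ in the lexicographic order. Let $h(\tau)$ be the position of the triple of $\tau$, counted from 1.

In item 1, either the first coordinate decreases, or it stays the same and the second decreases. In item 2, we are done unless $d(\tau n)=d(\tau n')$. In that case the second coordinates also agree. The common first coordinate is either $d(\tau)$, which exceeds $n'$ because $n'$ is early, or $t(|\tau|)$ with $n'<t(|\tau|)$. So the third coordinates are $n$ and $n'$. $\square$

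*The notations.* Let $E$ be the set of all $e$ such that $M_e$ is a weakly confident IIM. A *node* is a pair $(e,s)$, where $e\in E$ and $s$ is either empty or a sequence at which $M_e$ makes a mindchange. Write $(e,s)\preceq(e,s')$ if $s$ is a prefix of $s'$. The nodes form a forest, with one root $\rho_e=(e,\emptyset)$ for each $e\in E$.

Fix an effective list $s_0,s_1,\dots$ of all finite sequences. For a node $\sigma=(e,s)$, let $\sigma*i$ be $(e,s_i)$ if this is a child of $\sigma$ in the forest, and let it be undefined otherwise. Given a node $\sigma$ and a number $i$, we can decide which case holds by running $M_e$.

Write the maximum of $A$ as $\lambda_0+r_0$, with $\lambda_0$ a large limit element. Choose an $S_0$-notation $x_0$ for $\lambda_0$ and a number $n_0$ such that $x_0[n_0]$ denotes a large element.

Each node $\sigma$ will later receive an element $a_\sigma\in G$. This element determines a function $w_\sigma$ on strings:

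$$w_\sigma(\emptyset)=a_\sigma,\qquad
w_\sigma(\tau n)=\begin{cases}y_n(w_\sigma(\tau))&\text{if }\tau n\text{ is live},\\ \omega\cdot h(\tau n)&\text{if }\tau n\text{ is dead}.\end{cases}$$

The choice will satisfy

$$a_{\rho_e}<v_{S_0}(x_0[n_0]),\qquad a_{\sigma*i}<w_\sigma((i,0))\ \text{ whenever }\sigma*i\text{ is defined}. \tag{4}$$

The system $S$ has four kinds of notations, coded so that they can be told apart effectively.

1. The notations of $S_0$, with their old values and steps.
2. $\langle m,r\rangle$ for $m,r\in\mathbb N$, denoting $\omega m+r$.
3. $\langle\sigma,\tau,r\rangle$ for a node $\sigma$ and a string $\tau$, denoting $w_\sigma(\tau)+r$. Here $r=0$ if $\tau$ is empty, and $0\le r\le\varepsilon l$ if $\tau$ has last entry $l$.
4. $\mathrm{top}(e,r)$ for $e\in E$ and $0\le r\le r_0$, denoting $\lambda_0+r$.

These values exist by Lemmas 1 and 2. The first kind makes $v_S$ onto. A new notation with $r>0$ denotes a successor, and lowering $r$ by one gives a notation for the predecessor. The notation $\langle0,0\rangle$ denotes the minimum. All other new notations denote limits, and for them we define

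$$\langle m+1,0\rangle[n]=\langle m,n\rangle,$$

$$\mathrm{top}(e,0)[n]=\begin{cases}\langle\rho_e,\emptyset,0\rangle&\text{if }n=0,\\ x_0[n_0+n]&\text{if }n>0,\end{cases}$$

$$\langle\sigma,\tau,0\rangle[n]=\begin{cases}\langle\sigma,\tau n,\varepsilon n\rangle&\text{if }n\text{ is early for }\tau,\\ \langle h(\tau)-1,n\rangle&\text{otherwise.}\end{cases} \tag{5}$$

There is one exception to (5). If $\sigma*i$ is defined, we put

$$\langle\sigma,(i),0\rangle[0]=\langle\sigma*i,\emptyset,0\rangle. \tag{6}$$

All these rules are algorithmic on $D_S$, and none of them refers to the elements $a_\sigma$.

We check that the sequences increase to the correct limits. This is clear for the second kind, and it follows from (4) for the fourth. For (5) there are two cases.

- Let $\tau$ be live. Then every $n$ is early. The terms with $n<t(|\tau|)$ are small, and they increase by Lemma 3(2). The remaining terms have the large values $y_n(w_\sigma(\tau))+\varepsilon n$, which increase to $w_\sigma(\tau)$.
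- Let $\tau$ be dead. The early $n$ form a finite initial segment of $\mathbb N$. Their terms increase by Lemma 3(2), and the $n$-th is at most $\omega(h(\tau)-1)+n$ by Lemma 3(1). The remaining terms equal $\omega(h(\tau)-1)+n$. So the whole sequence increases to $\omega\cdot h(\tau)$.

By (4), the exception (6) only lowers the first term of a sequence. Hence every choice of the $a_\sigma$ satisfying (4) gives a system of notations for $A$.

**Lemma 4** *The elements $a_\sigma$ can be chosen so that (4) holds and $S$ has no recursive descending chain.*

**Proof.** To *treat* a node means to assign values satisfying (4) to it and to its ancestors, starting from the root and keeping any values already assigned. Each node is subject to one upper bound in (4), and this bound is large. So treatment is always possible by Lemma 2(1). If the node has no value yet, we may also require its value to lie below any given large element.

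We proceed in stages, noneffectively. Let $B_j$ be the set of nodes that have values before stage $j$. It is finite and closed under ancestors.

*Stage $j$.* Ask whether there are $u<u'$ such that

$$\varphi_j(u)=\langle\sigma,\tau,r\rangle,\qquad \varphi_j(u')=\langle\sigma',\tau',r'\rangle$$

are notations of the third kind with $\sigma\notin B_j$ and $\sigma\not\preceq\sigma'$. If so, take one such pair and treat $\sigma'$. The node $\sigma$ still has no value. Treat it, requiring $a_\sigma<w_{\sigma'}(\tau')$ if $\tau'$ is live. Whatever the answer was, finish by treating the node with code $j$, if there is one.

Every node eventually receives a value. Suppose now that $\varphi_j$ is a recursive descending chain of $S$. All its terms denote large elements.

If the answer at stage $j$ was positive, then $\tau$ and $\tau'$ are live. By Lemma 2(2),

$$v_S(\varphi_j(u))\le a_\sigma<w_{\sigma'}(\tau')\le v_S(\varphi_j(u')),$$

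which contradicts $u<u'$. So the answer was negative.

Only finitely many terms are of the first kind, since otherwise these terms would form a recursive descending chain of $S_0$. No term is of the second kind. Only finitely many are of the fourth kind, which has finitely many values. So, from some point on, $\varphi_j(u)=\langle\sigma_u,\tau_u,r_u\rangle$ with $\tau_u$ live. We consider only these $u$.

We claim that some node occurs infinitely often among the $\sigma_u$. This is clear if they all belong to $B_j$. If $\sigma_u\notin B_j$, the negative answer gives $\sigma_u\preceq\sigma_{u+1}$, and hence $\sigma_{u+1}\notin B_j$. By induction,

$$\sigma_u\preceq\sigma_{u+1}\preceq\sigma_{u+2}\preceq\cdots.$$

These nodes have a common first component $e\in E$. Unless they are eventually equal, the union of their second components is a recursive function on which $M_e$ makes infinitely many mindchanges. This is impossible, and the claim follows.

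Let $\sigma$ occur infinitely often. The set $\{\tau_u:\sigma_u=\sigma\}$ is recursively enumerable, so by Lemma 3 its strings have length at most some $l$. By $l$ applications of Lemma 2(3), the set

$$\{w_\sigma(\tau):\tau\text{ is live},\ |\tau|\le l\}$$

is a finite union of well-ordered sets, and hence is well-ordered. Along the terms with $\sigma_u=\sigma$, the elements $w_\sigma(\tau_u)$ never increase, because they are the first elements of the blocks of a descending sequence. So they are eventually constant. From then on, the natural numbers $r_u$ along these terms decrease forever, a contradiction. $\square$

Thus $S$ is admissible. It remains to give a counter for $M_e$, where $e\in E$. Start with $\mathrm{top}(e,r_0)$. When the first mindchange occurs, first step down to $\mathrm{top}(e,0)$ and then to $\langle\rho_e,\emptyset,0\rangle$.

Now suppose that the counter holds $\langle\sigma,\emptyset,0\rangle$ and that the mindchange being processed occurs at $s_i$. Then $\sigma*i$ is defined. Step to $\langle\sigma,(i),\varepsilon i\rangle$ by (5), take $\varepsilon i$ predecessors, and step to $\langle\sigma*i,\emptyset,0\rangle$ by (6). Between mindchanges the counter stays unchanged.

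This is a stepwise $S$-counter for $M_e$. Hence $WC\subseteq EX_S$, and (2) gives equality. $\square$

Together with (3), this gives the following strengthening of the noninclusion $EX_S\not\subseteq ORD$ of [AFS99, Theorem 2].

**Corollary 1** *Every constructive pseudo-ordinal has an admissible system $S$ with $ORD\subsetneq LIN\subsetneq EX_S$. This type contains $EX_{S'}$ for every admissible system $S'$ of every pseudo-ordinal.*

**Remark.** Theorem 7 of [AFS99] states that, in suitable notations for $\omega^2$, some class in $EX_{\omega^2}$ escapes a given pseudo-ordinal type. Its proof diagonalizes effectively over a list of all machines that obey the given system, and so it presupposes an effective such list. The definition of a system of notations does not provide one. Theorem 1 shows that an additional hypothesis is needed there. One way to obtain the list is to allow only stepwise counters that start from one prescribed notation. Under that narrower convention, our proof still shows that every class in $WC$ is identified over every pseudo-ordinal, for a suitable initial notation.

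The system in Theorem 1 is highly noneffective. For any one class, much less noneffectiveness is needed. Let $A_0$ be the ordered set of [AFS99, Theorem 1], cut off above $\omega^2$. It consists of the ordinals below $\omega^2$, followed by the blocks $\{\omega^2-\omega a+b:b\in\mathbb N\}$ for $a=\dots,3,2,1$, followed by the maximum $\omega^2$.

**Theorem 2** *A class $U$ belongs to $WC$ if and only if it is identified with a stepwise counter in some admissible system $S$ for $A_0$ such that $D_S$ is recursive, $v_S$ is limit recursive, and the maximum has only one notation.*

**Proof.** One direction is (2). For the other, let a weakly confident IIM $M_e$ identify $U$. Take

$$G=\{\omega^2-\omega a:a\ge0\},\qquad \varepsilon=1,\qquad y_n(\omega^2-\omega a)=\omega^2-\omega(a+1).$$

These satisfy Lemma 2, since the well-ordered subsets of $G$ are finite.

Repeat the previous construction with $E=\{e\}$, keeping only notations of the second and third kinds. In place of the first condition in (4), put $a_{\rho_e}=\omega^2$ before stage 0. The counter starts from $\langle\rho_e,\emptyset,0\rangle$, which is the only notation for the maximum. The map $v_S$ is still onto: for $a\ge1$, the element $\omega^2-\omega a+b$ is denoted by $\langle\rho_e,\tau,b\rangle$ for any live $\tau$ of length $a$ whose last entry is at least $b$.

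The set of nodes is now recursive, and so is $D_S$. The question asked at each stage of Lemma 4 is $\Sigma^0_1$, and liveness is $\Pi^0_1$. When treating a node, always take the greatest permitted element of $G$. Then $v_S$ is recursive in the halting problem, that is, limit recursive. $\square$

For $U\in WC\setminus LIN$, the order on the notations in Theorem 2 cannot be made decidable. Such classes exist by (3).

We turn from the strongest systems to what all systems have in common. The class in the next theorem does not depend on $S$, and it defeats even noncomputable confident learners.

**Theorem 3** *There is an infinite set $X\subseteq\mathbb N$ such that the class $U_X=\{\chi_F:F\subseteq X,\ F\text{ finite}\}$ has the following properties.*

1. *For every admissible system $S$, it is identified with a stepwise $S$-counter.*
2. *Every learner that identifies it, computable or not, makes infinitely many mindchanges on some function.*

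*In particular,*

$$\bigcap_{S\text{ admissible}}EX_S\ \not\subseteq\ ORD.$$

**Proof.** Call a family $C$ of finite sets *persistent* if $\emptyset\in C$ and, for every $F\in C$, we have $F\cup\{n\}\in C$ for almost all $n$. Let $W_0,W_1,\dots$ be the standard list of recursively enumerable families of finite sets, given by canonical indices. Call $i$ *good* if $W_i$ has a persistent subfamily. The next lemma replaces the systems of notations by countably many requirements.

**Lemma 5** *Let $U$ be a class of characteristic functions of finite sets. Suppose that for each good $i$ there is an $N$ such that $F\setminus[0,N]\in W_i$ whenever $\chi_F\in U$. Then $U$ is identified with a stepwise $S$-counter for every admissible $S$.*

**Proof.** Let $x$ be an $S$-notation for the maximum. For $F=\{m_1<\dots<m_l\}$, put $x[F]=x[m_1]\cdots[m_l]$. This is undefined if some step would have to be taken from the minimum.

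The sets $F$ for which $x[F]$ is defined form a recursive family, say $W_i$. By (1), those for which $x[F]$ denotes a large element form a persistent subfamily. So $i$ is good. Take the corresponding $N$.

We use a delayed version of the machine from [AFS99, Theorem 2]. It starts with $x$ in its counter, reads $f(0),\dots,f(N)$, and conjectures these values followed by zeros. Whenever a nonzero value $f(n)$ with $n>N$ arrives, it examines its current notation $y$. If $y$ denotes the minimum, it does nothing. Otherwise it replaces $y$ by $y[n]$ and conjectures $f(0),\dots,f(n)$ followed by zeros.

This machine identifies $\chi_F$ whenever $x[F\setminus[0,N]]$ is defined. Hence it identifies $U$. $\square$

For each good $i$, fix a persistent family $C_i\subseteq W_i$. We choose $n_0<n_1<\cdots$ so that, for all good $i\le j$, every subset of $\{n_i,\dots,n_j\}$ belongs to $C_i$. At step $j$, this imposes finitely many conditions $F\cup\{n_j\}\in C_i$, where $F$ is already known to be in $C_i$. Almost all values of $n_j$ satisfy them.

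Put $X_i=\{n_j:j\ge i\}$ and $X=X_0$. Then

$$\text{for good }i,\text{ every finite subset of }X_i\text{ belongs to }W_i. \tag{7}$$

Lemma 5, with $N=n_i$, proves the first assertion.

The second assertion holds with any infinite set $Y$ in place of $X$, by the usual diagonal argument. Let $M$ identify $U_Y$, and put $F_0=\emptyset$. Given $F_k$, choose an initial segment $z_k$ of $\chi_{F_k}$, longer than all segments chosen before, on which $M$ outputs a program for $\chi_{F_k}$. Form $F_{k+1}$ by adding to $F_k$ a new element of $Y$ that is at least $|z_k|$. The segments $z_k$ extend one another, and $M$ outputs infinitely many different programs on their union. $\square$

The set $X$ was chosen noneffectively. The last theorem shows that no common witness has a hyperarithmetical index set, and gives a matching upper bound. We use the following standard facts [Rog67, Sac90].

- Every $\Pi^1_1$ relation on $\mathbb N\times\mathbb N$ contains the $\Pi^1_1$ graph of a partial function with the same domain (Kreisel).
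- There is a uniformly recursive sequence of nonempty trees $Q_e\subseteq\mathbb N^{<\omega}$ such that $\{e:Q_e\text{ has no infinite path}\}$ is not $\Sigma^1_1$ (Kleene).
- There is a recursive tree $H\subseteq\mathbb N^{<\omega}$ that has an infinite path but no arithmetical one (Kleene).
- The Kleene–Brouwer order of a tree is a well-order if and only if the tree has no infinite path. An infinite descending sequence in this order converges coordinatewise to a path.

**Theorem 4**

1. *There is a class with a $\Pi^1_1$ index set that belongs to $EX_S$ for every admissible $S$ and does not belong to $ORD$.*
2. *If a class with a $\Sigma^1_1$ index set belongs to $EX_S$ for every admissible $S$, then it belongs to $ORD$.*

**Proof.** *Part 1.* For a number $e$ and a finite set $F$, let $R(e,F)$ be the conjunction of three conditions:

- $M_e$ is a confident IIM;
- $M_e$ does not identify $\chi_F$;
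- for every $i\le e$, either $i$ is not good or all subsets of $F$ belong to $W_i$.

Confidence is $\Pi^1_1$, identification is arithmetical, and goodness is $\Sigma^1_1$. Hence $R$ is $\Pi^1_1$.

If $M_e$ is confident, the diagonal argument above shows that it fails on $\chi_F$ for some finite $F\subseteq X_e$. By (7), this $F$ satisfies $R(e,F)$. Uniformization therefore gives a partial function $e\mapsto F_e$ with a $\Pi^1_1$ graph, defined exactly when $M_e$ is a confident IIM, such that $R(e,F_e)$ holds.

Let $U$ consist of the functions $\chi_{F_e}$. Its index set is $\Pi^1_1$. No confident IIM identifies it, so $U\notin ORD$.

Given a good $i$, let $N$ bound all elements of the sets $F_e$ with $e<i$. For $e<i$, the set $F_e\setminus[0,N]$ is empty and so belongs to $W_i$. For $e\ge i$, it belongs to $W_i$ by the third condition. Lemma 5 now applies.

*Part 2.* Let $P_e$ be the product of $Q_e$ and $H$. Its nodes are the pairs of strings of equal length from the two trees, coded as strings of pairs. It has an infinite path exactly when $Q_e$ has one, and it never has an arithmetical path.

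Let $L_e$ be the Kleene–Brouwer order of $P_e$, with a new least element $\bot$ added. Its maximum is the root. It is well-ordered exactly when $Q_e$ has no infinite path. It has no recursive descending sequence, since the limit of such a sequence would be an arithmetical path.

We turn $L_e$ into a system of notations $S_e$. Take the pairs $(a,n)\in L_e\times\mathbb N$, allowing only $n=0$ when $a$ is the root. Order them lexicographically and let each pair be its own notation. Then $(\bot,0)$ is the minimum, and $(a,n+1)$ is the successor of $(a,n)$. For $a\ne\bot$, put $(a,0)[n]=(a_n,n)$, where $a_n$ is the greatest element below $a$ among $\bot$ and the nodes with code at most $n$. This sequence strictly increases to $(a,0)$.

The systems $S_e$, including their orders, are uniformly recursive. A recursive descending chain of pairs would give one in $L_e$, by taking first coordinates and deleting repetitions. So $S_e$ is admissible if $Q_e$ has an infinite path, and it is a system for a well-ordered set otherwise.

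Now let $U$ have a $\Sigma^1_1$ index set, and put $I=\{e:U\in EX_{S_e}\}$. Membership of $e$ in $I$ says that there are programs for an IIM $M$ and an $S_e$-counter for $M$ such that

$$\forall j\ \bigl(\varphi_j\notin U\ \text{ or }\ M\text{ identifies }\varphi_j\bigr).$$

The requirements on the two programs are arithmetical, and the displayed condition is $\Pi^1_1$. Hence $I$ is $\Pi^1_1$.

Suppose that $U$ belongs to $EX_S$ for every admissible $S$, but not to $ORD$. Then the complement of $I$ is exactly $\{e:Q_e\text{ has no infinite path}\}$. This set is not $\Sigma^1_1$, a contradiction. $\square$

**Corollary 2** *Among the types $EX_S$ with $S$ admissible, there is a greatest one but no least one.*

**Proof.** The greatest one is $WC$, by Theorem 1 and (2).

Given an admissible $S$, take $W_i$ as in the proof of Lemma 5, and let $U=\{\chi_F:F\setminus\{0\}\in W_i\}$. The machine of that lemma, with $N=0$, shows that $U\in EX_S$. By (7), $U$ contains $U_{X_i}$, so $U\notin ORD$. The index set of $U$ is arithmetical. By Theorem 4(2), there is an admissible $S'$ with $U\notin EX_{S'}$. Hence $EX_S\not\subseteq EX_{S'}$. $\square$
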